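# ON THE WORST CASE ERROR OF THE SHIFT METHOD FOR FAMILIES OF RANDOM VARIABLES DEPENDING ON A STOPPING TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The shift method reads each random number several times. We determine the cost of this reuse when a countable family of $\mathcal F_T$-measurable variables is simulated and the error is measured uniformly over the family. This covers every separable Banach norm.

For every almost surely finite stopping time $T$ and every $N$, the supremum of the ratio between the mean errors of the shift and Monte Carlo methods, both with $N$ terms, is exactly the expected largest number of times that one random number is read. More generally, when a bound on the Monte Carlo error is prescribed up to sample size $N$, the worst mean error of the shift is given, up to universal constants, by a Lorentz norm of these multiplicities. For the exit time of a random walk, we construct one fixed family of events on which the shift loses a factor of order $\log N$ along a subsequence. No integrable stopping time can lose more.

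When $1<m=\mathbb ET<\infty$, almost sure bounds on the Monte Carlo sums that are regularly varying of index $\gamma\in(0,1)$ pass to the shift with the factor $(m^\gamma-(m-1)^\gamma)^{-1}$. A geometric stopping time attains this factor for $\frac12<\gamma<1$.

## 1 INTRODUCTION.

A simulation often has to produce many expectations at once, for instance a distribution function or a quantity depending on a parameter. The relevant error is then the largest one over a family. Much is known about this error for independent samples, and it is natural to ask how much of that knowledge survives when the samples share their random numbers.

Let $U_1,U_2,\dots$ be the coordinates of $([0,1]^{\mathbb N},dx^{\otimes\mathbb N})$, let $\mathcal F_n=\sigma(U_1,\dots,U_n)$, and let $\theta$ be the shift, $U_i\circ\theta=U_{i+1}$. Let $T$ be a stopping time with $1\le T<\infty$ a.s. The shift method estimates the expectation of an $\mathcal F_T$-measurable variable $F$ by $\frac1N\sum_{n<N}F\circ\theta^n$.

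For one real $F\in L^2$, Ben Alaya [1] proved a central limit theorem and the almost sure rate $o(N^{-1/2}(\log N)^{3/2+\varepsilon})$ when $T$ has a moment of order $p>2$. He also observed large savings over Monte Carlo at an equal number of terms. Bouleau [4] gave criteria for the law of the iterated logarithm, and Ben Alaya and Pagès [2] extended these limit theorems to $\alpha$-mixing inputs. For finitary factors of i.i.d. fields, Briceño, Kosloff and Paviato [5] recently proved central limit theorems for regular real observables. Chazottes, Gallo and Takahashi [6] proved Gaussian concentration, in terms of uniform oscillations, under sharp moment conditions on the coding volume.

These results do not bound the error of the shift, in a general norm, by the Monte Carlo error for the same family. For bounded $T$, such a bound follows from Hoeffding's splitting into residue classes [8]. For unbounded $T$ we know of no earlier comparison, from above or from below. Our aim is to give both.

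We use the following notation. A *family* is a countable collection $F=(F_\alpha)$ of centred $\mathcal F_T$-measurable real variables with $\mathbb E\|F\|<\infty$, where $\|x\|=\sup_\alpha|x_\alpha|$. A centred integrable variable in a separable Banach space becomes a family through a countable norming set of linear forms. Let $(T^k,F^k)_{k\ge1}$ be independent copies of $(T,F)$, and put

$$S_N=\sum_{n=0}^{N-1}F\circ\theta^n,\qquad M_n=\sum_{k=1}^nF^k,\qquad C_n=\sum_{k=1}^nT^k,\qquad e(n)=\mathbb E\|M_n\|.$$

The errors of the two methods are $\|S_N\|/N$ and $\|M_n\|/n$, and Monte Carlo consumes $C_n$ random numbers. We may take $(T^k,F^k)=(T,F)\circ\theta^{C_{k-1}}$. The function $e$ is subadditive, and it is nondecreasing because $\|M_n\|$ is a submartingale. We write $m=\mathbb ET$ and $m_L=\mathbb E\min(T,L)$. When $m<\infty$, we put $q=1-1/m$.

The term $F\circ\theta^n$ reads the *window* $W_n=\{n+1,\dots,n+T\circ\theta^n\}$. For given $N$, the *multiplicity* of $U_i$ is

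$$Q_i=\#\{0\le n<N:\ i\in W_n\},\qquad\text{and we put}\qquad H_j=\#\{i:\ Q_i\ge j\}.$$

In the first part we split a run of the shift method into stopped Monte Carlo runs. The second part contains the comparison theorems. The simplest one says that, for every $T$ and $N$,

$$\sup_{F\ne0}\frac{\mathbb E\|S_N\|}{\mathbb E\|M_N\|}=\mathbb E\max_iQ_i .\tag{1}$$

Theorem 1 extends (1), within a factor 12, to a prescribed Monte Carlo error at all sample sizes up to $N$.

Theorem 2 treats the case $1<m<\infty$. Suppose that the mean Monte Carlo error with $n$ terms is at most $\varepsilon(n)$, where $t\varepsilon(t)$ is a concave gauge in the sense of Section 3. Then

$$\frac{\mathbb E\|S_N\|}{N}\le\frac{2}{N/m}\int_0^{N/m}\varepsilon(t)\,dt .\tag{2}$$

For geometric $T$, the worst case has the order of this Cesàro mean for every such $\varepsilon$. Theorem 3 is the almost sure counterpart.

The extremal families in (1) and (2) depend on $N$. In the third part we take the random walk simulated in [1] and obtain a logarithmic loss with a single family.

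## 2 ALGORITHMIC ASPECT OF THE METHOD.

We colour the indices $n=0,1,2,\dots$ in this order. The colour $\chi(n)$ is the least positive integer which is not the colour of an $n'<n$ with $n+1\in W_{n'}$. Windows of the same colour are therefore disjoint.

This is the first-fit rule, familiar from queues with ranked servers [13]. Colouring a deterministic dependency graph in order to split a sum is also classical (see Hoeffding [8] and Janson [9]). Here the graph is determined by the same random numbers as the summands, so conditioning on it would in general change their law. What helps is that a window receives its colour before any of its numbers is read.

For given $N$, put

$$N_j=\#\{n<N:\chi(n)=j\},\qquad R_j=\#\{n<N:\chi(n)>j\},$$

so that $R_0=N$ and $R_j=R_{j-1}-N_j$.

**Proposition 1.** *On an enlarged probability space there are, for each colour $j$, a filtration $(\mathcal G^j_k)_{k\ge0}$ and an adapted copy $(C^j_k,M^j_k)_{k\ge 0}$ of $(C_k,M_k)_{k\ge0}$ whose $k$-th increment is independent of $\mathcal G^j_{k-1}$, with the following properties. For every $N$, the count $N_j$ is a $(\mathcal G^j_k)$-stopping time, and*

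$$S_N=\sum_{j\ge1}M^j_{N_j},\tag{3}$$

$$\max_{n<N}\chi(n)=\max_iQ_i,\qquad R_j\le\min(N,H_{j+1}),\tag{4}$$

$$R_{j-1}\le C^j_{N_j}.\tag{5}$$

**Proof :** For $n'<n$, the event $\{n+1\in W_{n'}\}=\{T\circ\theta^{n'}>n-n'\}$ belongs to $\mathcal F_n$. By induction, $\chi(n)$ is $\mathcal F_n$-measurable.

Fix $j$. Let $\nu_k$ be the $k$-th index of colour $j$, or $\infty$ if there is none. The $\nu_k$ are stopping times, and $\nu_{k+1}\ge\nu_k+T\circ\theta^{\nu_k}$ on $\{\nu_k<\infty\}$. Take i.i.d. copies $\tilde Y_k$ of $(T,F)$, independent of $(U_i)$, and set

$$Y_k=\begin{cases}(T,F)\circ\theta^{\nu_k}&\text{if }\nu_k<\infty,\\ \tilde Y_k&\text{otherwise,}\end{cases}\qquad \mathcal G^j_k=\mathcal F_{\nu_{k+1}}\vee\sigma(\tilde Y_1,\dots,\tilde Y_k).$$

Since $(T,F)$ is $\mathcal F_T$-measurable, $Y_k$ is $\mathcal G^j_k$-measurable. Its conditional law given $\mathcal G^j_{k-1}$ is the law of $(T,F)$. This follows from the strong Markov property on $\{\nu_k<\infty\}$, and from the construction elsewhere. Let $(C^j_k,M^j_k)=Y_1+\dots+Y_k$. Then (3) holds, and $\{N_j\le k\}=\{\nu_{k+1}\ge N\}\in\mathcal G^j_k$.

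For $n<N$, exactly $Q_{n+1}-1$ earlier windows contain $n+1$, so $\chi(n)\le Q_{n+1}$. The $Q_i$ windows that contain $i$ have distinct colours. These two facts give (4).

Finally, if $n<N$ and $\chi(n)\ge j$, then $n+1$ lies in a window $W_{n'}$ of colour $j$ with $n'\le n$. The windows of colour $j$ with index below $N$ have total length $C^j_{N_j}$, which gives (5). ∎

**Remarks :**

1/ Different colours are dependent. We shall never use their joint law.

2/ Suppose $m<\infty$. Wald's identity and (5) give $\mathbb ER_{j-1}\le m\,\mathbb EN_j$, that is, $\mathbb ER_j\le q\,\mathbb ER_{j-1}$. Hence

$$\mathbb ER_j\le Nq^j.\tag{6}$$

By (4), it follows that

$$\mathbb E\max_iQ_i\le\sum_{j\ge0}\min(1,Nq^j)\le1+m(1+\log N).\tag{7}$$

## 3 COMPARISON RESULTS ON THE SHIFT.

A *gauge* is a concave nondecreasing function $\phi$ on $[0,\infty)$, affine between consecutive integers, with $\phi(0)=0<\phi(1)$. Its increments $w_k=\phi(k)-\phi(k-1)$ are nonnegative and nonincreasing. Let $v=(v_i)$ be a finitely supported nonnegative sequence, with decreasing rearrangement $(v^*_k)$. Its Lorentz norm is $|v|_\phi=\sum_kw_kv^*_k$. In particular,

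$$|Q|_\phi=\sum_{k\ge1}w_kQ^*_k=\sum_{j\ge1}\phi(H_j).\tag{8}$$

The upper bounds rest on inequalities of Wald type. Part (ii) below is a version of a theorem of Klass [10]. We include a short proof.

**Proposition 2.** *Suppose that $(M_k)$ is adapted to $(\mathcal G_k)_{k\ge0}$ and that its $k$-th increment is independent of $\mathcal G_{k-1}$. Let $\tau\le N$ be a $(\mathcal G_k)$-stopping time. Let $a$ be nondecreasing, with $a(0)=0<a(1)$ and $e(n)\le a(n)$ for $n\le N$. Then:*

*(i) $\mathbb E\|M_\tau\|\le\mathbb P(\tau\ge1)\,e(N)$;*

*(ii) $\mathbb E\|M_\tau\|\le4\,\mathbb Ea(\tau)$;*

*(iii) $\mathbb E\|M_\tau\|\le2\,a(\mathbb E\tau)$ if $a$ is a gauge.*

**Proof :** Let $0=n_0\le n_1\le\dots\le n_r$ be integers with $n_r\ge N$. Let $\tau'$ be the least $n_l$ with $n_l\ge\tau$. It is a bounded stopping time, and

$$M_{\tau'}=\sum_{l=1}^r1_{\{\tau>n_{l-1}\}}(M_{n_l}-M_{n_{l-1}}).$$

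Optional sampling for the submartingale $\|M_k\|$, followed by independence, gives

$$\mathbb E\|M_\tau\|\le\mathbb E\|M_{\tau'}\|\le\sum_{l=1}^r\mathbb P(\tau>n_{l-1})\,e(n_l-n_{l-1}).\tag{9}$$

For (i), take $r=1$ and $n_1=N$.

For (ii), take $n_l=\max\{n\le N:a(n)\le2^{l-1}a(1)\}$ for $l\ge1$. The right side of (9) is at most the expectation of $\sum_l1_{\{\tau>n_{l-1}\}}2^{l-1}a(1)$. This sum vanishes if $\tau=0$. Otherwise, let $l$ be the largest index with $\tau>n_{l-1}$. The sum is then at most $2^la(1)$, while $a(\tau)\ge2^{l-2}a(1)$.

For (iii), put $t=\mathbb E\tau$. If $t<1$, the choice $n_l=l$ gives the bound $t\,a(1)=a(t)$. If $t\ge1$, take $k=\lfloor t\rfloor$ and $n_l=lk$. The bound is then at most

$$\mathbb E\lceil\tau/k\rceil\,a(k)\le\frac{t+k-1}{k}\,a(k)\le2a(t).$$

∎

The lower bounds rest on a family which detects the random numbers that are read most often. Let $\phi$ be a gauge and let $0<\delta\le1$. Consider the countable set of functions

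$$h=\sum_{k=1}^Kw_k1_{B_k},\qquad K\ge1,$$

where $B_1,\dots,B_K$ are disjoint subintervals of $[0,1]$ with rational endpoints and total length at most $\delta2^{-K}$. For a finitely supported nonnegative $v$, put

$$\Delta(v)=\sup_h\Big|\sum_iv_i\Big(h(U_i)-\int_0^1h\Big)\Big|.$$

If $m<\infty$, define $F^{\phi,\delta}=(F_h)$ by

$$F_h=\sum_{i=1}^T\Big(h(U_i)-\int_0^1h\Big).$$

Each $F_h$ is centred by Wald's identity, and $\|F^{\phi,\delta}\|\le w_1T$. So this is a family, and it satisfies

$$\|S_N\|=\Delta(Q),\qquad\|M_n\|=\Delta(1_{[1,C_n]}).\tag{10}$$

**Proposition 3.** *Suppose $m<\infty$. For the family $F^{\phi,\delta}$ we have, almost surely,*

$$\|S_N\|\ge|Q|_\phi\qquad\text{and}\qquad\|M_n\|\ge\phi(C_n).$$

*Moreover, for each $n\geq 1$, $e(n)\to\mathbb E\phi(C_n)$ as $\delta\to0$.*

**Proof :** The $U_i$ are almost surely distinct. Given $v\ne0$, let $K$ be the size of its support. Let $B_k$ be a small interval around the point $U_i$ that carries the $k$-th largest $v_i$. Then $\sum_iv_ih(U_i)=|v|_\phi$, and $\int h$ is as small as we wish. Hence $\Delta(v)\ge|v|_\phi$, and the two inequalities follow from (10).

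Now suppose that each interval $B_k$ of some $h$ contains at most one point $U_i$ with $v_i>0$. The rearrangement inequality gives $0\le\sum_iv_ih(U_i)\le|v|_\phi$. Therefore

$$\Big|\sum_iv_i\Big(h(U_i)-\int_0^1h\Big)\Big|\le\max\Big(|v|_\phi,\ \delta2^{-K}w_1\sum_iv_i\Big).\tag{11}$$

For $v=1_{[1,C_n]}$, this applies to every $h$ once $\delta$ is below the least distance between the points $U_1,\dots,U_{C_n}$. So $\|M_n\|\to\phi(C_n)$ a.s. as $\delta\to0$. The convergence is dominated by $w_1C_n$. ∎

### 3.1 Mean Error For An Arbitrary Stopping Time.

It is convenient to express the Monte Carlo error in terms of the random numbers consumed. For a gauge $\phi$ with $\mathbb E\phi(T)<\infty$, let

$$\mathcal E_N(\phi)=\sup\big\{\mathbb E\|S_N\|:\ F\text{ is a family with }e(n)\le\mathbb E\phi(C_n)\text{ for }1\le n\le N\big\}.$$

**Theorem 1.** *For every almost surely finite stopping time $T\ge1$, every $N\ge 1$ and every gauge $\phi$ with $\mathbb E\phi(T)<\infty$,*

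$$\mathbb E|Q|_\phi\ \le\ \mathcal E_N(\phi)\ \le\ 12\,\mathbb E|Q|_\phi .\tag{12}$$

*For $\phi(x)=\min(x,1)$, the first inequality is an equality; that is, (1) holds.*

We first show that the colouring, although it is decided without looking ahead, is efficient on average for every gauge.

**Lemma 1.** *If $a(n)=\mathbb E\phi(C_n)$, then $\mathbb E\sum_ja(N_j)\le3\,\mathbb E|Q|_\phi$.*

**Proof :** Both sides are linear in $\phi$. With $w_\infty=\lim w_k$, we have

$$\phi(x)=w_\infty x+\sum_{L\ge1}(w_L-w_{L+1})\min(x,L),$$

and all the coefficients are nonnegative. For $\phi(x)=x$, both expectations equal $Nm$. It remains to treat $\phi(x)=\min(x,L)$, for which

$$a(n)\le\min(L,n\,m_L),\qquad|Q|_\phi=Q^*_1+\dots+Q^*_L .$$

Let $J=Q^*_L$. Then $LJ\le|Q|_\phi$ and $H_{J+1}<L$. We separate the colours $j\le J$ from the others and use (4):

$$\sum_ja(N_j)\le LJ+m_LR_J\le|Q|_\phi+m_L\min(N,L).$$

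On the other hand, $m_{L-n}\ge(1-n/L)m_L$ by concavity. Hence

$$\mathbb E|Q|_\phi\ge\mathbb E\sum_{i=1}^LQ_i=\sum_{n=0}^{\min(N,L)-1}m_{L-n}\ge\frac12\,m_L\min(N,L).$$

The two displays give the lemma. ∎

**Proof of Theorem 1 :** The upper bound in (12) follows from (3), Proposition 2(ii) and Lemma 1.

For the lower bound, suppose first that $m<\infty$, and let $\eta>0$. By Proposition 3, the family $F^{\phi,\delta}/(1+\eta)$ satisfies the $N$ constraints when $\delta$ is small. It has $\mathbb E\|S_N\|\ge\mathbb E|Q|_\phi/(1+\eta)$, and we let $\eta\to0$.

If $m=\infty$, apply this to $\min(T,r)$. A family that is admissible for $\min(T,r)$ is admissible for $T$. Indeed, it is $\mathcal F_T$-measurable, $e(n)$ depends only on its law, and truncation decreases $\mathbb E\phi(C_n)$. As $r\to\infty$, the multiplicities for $\min(T,r)$ increase to those for $T$. Monotone convergence gives the lower bound.

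Finally, let $\phi(x)=\min(x,1)$. The constraints reduce to $e(N)\le1$, and $|Q|_\phi=\max_iQ_i$. Equations (3) and (4), with Proposition 2(i), give

$$\mathbb E\|S_N\|\le e(N)\sum_j\mathbb P(N_j\ge1)\le e(N)\,\mathbb E\max_iQ_i .$$

This matches the lower bound. ∎

**Remarks :**

1/ Up to universal constants, the constraints in $\mathcal E_N(\phi)$ describe every possible Monte Carlo error.

Indeed, for a nonzero family, monotonicity and subadditivity give $e(n)\le(1+n/k)e(k)$. So the gauge with values $\inf_k(1+n/k)e(k)$ at the integers $n\ge1$ lies between $e$ and $2e$.

Next, any gauge $a$ can be written on $\{0,\dots,N\}$ as $\sum_{k\le N}c_k\min(n,k)$, with $c_k\ge0$. Choose a real $L_k\ge1$ with $m_{L_k}/L_k=1/k$. The variables $y_i=\min(T^i/L_k,1)$ are independent with mean $1/k$, and

$$1-\prod_{i\le n}(1-y_i)\le\min(C_n/L_k,1)=\min\Big(\sum_{i\le n}y_i,1\Big).$$

Thus $k\,\mathbb E\min(C_n/L_k,1)$ lies between $\frac12\min(n,k)$ and $\min(n,k)$. Let $\phi$ be the bounded gauge with values $\sum_kc_k\,k\min(x/L_k,1)$ at the integers $x$. It satisfies $\frac12a(n)\le\mathbb E\phi(C_n)\le a(n)$ for $n\le N$.

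2/ For $F^{\phi,\delta}$, the sum $S_N$ is a sum of independent terms with multipliers $Q_i$. Lorentz norms are known to govern independent multipliers in general Banach spaces (see Ledoux and Talagrand [12]). Theorem 1 shows that, for every stopping time, these additive families are within a factor 12 of the worst $\mathcal F_T$-measurable ones.

**Corollary 1.** *For every almost surely finite $T\geq 1$, every $N$ and every gauge $a$, there is a family with $e(n)\le a(n)$ for $n\le N$ and*

$$\frac{\mathbb E\|S_N\|}{N}\ \ge\ \frac12\cdot\frac{a(N/m_N)}{N/m_N}.$$

**Proof :** Apply Theorem 1 to $\min(T,N)$ and to the gauge with $\phi(k)=a(k/m_N)$ at the integers. Jensen's inequality gives $\mathbb E\phi(C_n)\le a(n)$. Chebyshev's sum inequality gives $|Q|_\phi\ge\frac{\phi(N)}N\sum_{i\le N}Q_i$. Finally, $\mathbb E\sum_{i\le N}Q_i=m_1+\dots+m_N>Nm_N/2$. ∎

So, in the worst case and up to a factor 2, $N$ shifted terms do no better than $N/m_N$ independent ones. For $a(n)=n^\gamma$ with $0<\gamma<1$, the lower bound on $\mathbb E\|S_N\|$ has order $m_N^{1-\gamma}N^\gamma$. Such a rate can therefore be preserved uniformly over families only if $T$ is integrable.

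### 3.2 Mean Error For An Integrable Stopping Time.

If $m=1$, the two methods coincide. From now on we assume $1<m<\infty$. The *geometric stopping time* of mean $m$ is $\inf\{i\ge1:U_i\le1/m\}$. For a gauge $a$, put

$$\Gamma_N=\sum_{j\ge0}a(Nq^j/m).$$

On $[qx,x]$, an interval of length $x/m$, the function $a(t)/t$ lies between $a(x)/x$ and $a(x)/(qx)$. Therefore

$$(m-1)\int_0^{N/m}\frac{a(t)}t\,dt\ \le\ \Gamma_N\ \le\ m\int_0^{N/m}\frac{a(t)}t\,dt.\tag{13}$$

**Theorem 2.** *Let $1<m<\infty$ and let $a$ be a gauge.*

*(a) If $\mathbb ET=m$ and $e(n)\le a(n)$ for $n\le N$, then $\mathbb E\|S_N\|\le2\Gamma_N$. In particular, (2) holds with $\varepsilon(t)=a(t)/t$.*

*(b) For the geometric stopping time of mean $m$, there is for each $N$ a family with $e(n)\le a(n)$ for $n\le N$, such that $\mathbb E\|S_N\|\ge(1-o(1))\Gamma_N$ as $N\to\infty$.*

We need the following form of the classical majorization inequality.

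**Lemma 2.** *Let $g$ be concave and nondecreasing on $[0,\infty)$, with $g(0)=0$. Let $X>0$ and $y_j=Xq^{j-1}/m$. Suppose that $x_1,\dots,x_J\ge0$ satisfy $X(1-q^j)\le x_1+\dots+x_j\le X$ for all $j\le J$. Then*

$$\sum_{j\le J}g(x_j)\le\sum_{j\le J}g(y_j)+(m-1)g(y_J).$$

**Proof :** Let $d_j$ be the right derivative of $g$ at $y_j$. The $d_j$ are nonnegative and nondecreasing, and $d_Jy_J\le g(y_J)$. Put $r_j=\sum_{l\le j}(y_l-x_l)$. By assumption, $r_j\le0$ and $-r_J\le Xq^J=(m-1)y_J$. Concavity and summation by parts give

$$\sum_{j\le J}\big(g(x_j)-g(y_j)\big)\le\sum_{j\le J}d_j(x_j-y_j)=\sum_{j<J}(d_{j+1}-d_j)r_j-d_Jr_J\le(m-1)g(y_J).$$

∎

**Proof of Theorem 2 :** (a) By (3) and Proposition 2(iii), $\mathbb E\|S_N\|\le2\sum_ja(\mathbb EN_j)$. By (6), Lemma 2 applies with $g=a$, $X=N$ and $x_j=\mathbb EN_j$. Let $J\to\infty$.

(b) Let $\phi$ be the gauge with $\phi(k)=a(k/m)$ at the integers. Then $\mathbb E\phi(C_n)\le a(n)$ by Jensen's inequality. By Theorem 1 and (8), it is enough to prove that

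$$\sum_j\mathbb Ea(H_j/m)\ge(1-o(1))\Gamma_N.$$

For $j\le i\le N$, let $A_{i,j}$ be the event that $U_{i-j+1},\dots,U_{i-1}$ all exceed $1/m$. On this event, the windows $W_{i-j},\dots,W_{i-1}$ all contain $i$. Hence

$$H_j\ge H'_j:=\sum_{i=j}^N1_{A_{i,j}}.\tag{14}$$

Put $z_j=Nq^{j-1}$. Since $\mathbb P(A_{i,j})=q^{j-1}$, we have $0\le z_j-\mathbb EH'_j\le(j-1)q^{j-1}\le m$. For $d\ge1$, the covariance of the indicators of $A_{i,j}$ and $A_{i+d,j}$ is at most $q^{j-1+d}$. So $\operatorname{Var}H'_j\le2mz_j$, and

$$\mathbb E(z_j-H_j)^+\le m+\sqrt{2mz_j}.$$

By concavity and monotonicity, $a(H_j/m)\ge\big(1-(z_j-H_j)^+/z_j\big)\,a(z_j/m)$.

Fix $K\ge8m$. Because $a(t)\le a(1)t$, the terms with $z_j<K$ contribute at most $a(1)K$ to $\Gamma_N=\sum_{j\geq 1}a(z_j/m)$. Therefore

$$\sum_j\mathbb Ea(H_j/m)\ge\Big(1-\frac mK-\sqrt{\frac{2m}K}\Big)\big(\Gamma_N-a(1)K\big).$$

The number of terms of $\Gamma_N$ that are at least $a(1)$ tends to infinity, so $\Gamma_N\to\infty$. Let $N\to\infty$, and then $K\to\infty$. ∎

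**Remark :**

1/ By Theorem 2 and (13), the bound $e(n)\le a(n)$ for $n\le N$ implies $\mathbb E\|S_N\|=O(a(N))$, uniformly over families and for every integrable $T$, if and only if $\int_0^xa(t)\,dt/t=O(a(x))$ as $x\to\infty$. This holds for $a(n)=n^\gamma$, $0<\gamma\le1$. It fails for gauges that stay nearly constant over long ranges of scales.

### 3.3 Almost Sure Rate Of Convergence.

Let $b:[0,\infty)\to(0,\infty)$ be nondecreasing and regularly varying of index $\gamma\in(0,1)$. This means that $b(tx)/b(x)\to t^\gamma$ as $x\to\infty$, for every $t>0$. Potter's bounds ([3], Theorem 1.5.6) provide a constant $A$ such that

$$b(k)\le A(k/N)^{\gamma/2}b(N)\quad(1\le k\le N),\qquad b(rk)\le Ar\,b(k)\quad(r,k\ge1).\tag{15}$$

**Theorem 3.** *Let $1<m=\mathbb ET<\infty$, and let $b$ be as above.*

*(a) If $\limsup_n\|M_n\|/b(n)\le\Lambda$ a.s. for a finite constant $\Lambda$, then*

$$\limsup_{N\to\infty}\frac{\|S_N\|}{b(N)}\le\frac{\Lambda}{m^\gamma-(m-1)^\gamma}\qquad a.s.\tag{16}$$

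*(b) If $T$ is geometric and $\frac12<\gamma<1$, there is a single family such that, almost surely,*

$$\frac{\|M_n\|}{n^\gamma}\to1\qquad\text{and}\qquad\frac{\|S_N\|}{N^\gamma}\to\frac1{m^\gamma-(m-1)^\gamma}.$$

Two lemmas will control the high colours, uniformly in $N$. Put

$$V_j=\sup_{N\ge1}\frac{N_j}N,\qquad Z_j=\sup_{k\ge1}\frac{\|M^j_k\|}{b(k)},\qquad\rho=\frac m{m+1}.$$

**Lemma 3.** *Almost surely, $V_j\le\rho^{j/2}$ for all large $j$.*

**Proof :** Extend $(U_i)$ to a two-sided i.i.d. sequence, and let $\bar Q=\sum_{k\ge1}1_{\{T\circ\theta^{-k}>k\}}$. Then $\chi(n)\le1+\bar Q\circ\theta^n$.

We bound $\bar Q$ by the argument of Khasminskii's lemma. For $0=k_0<k_1<\dots<k_r$, the event $\{T\circ\theta^{-k_l}>k_l\}$ is contained in $\{T\circ\theta^{-k_l}>k_l-k_{l-1}\}$. The latter events, for $l=1,\dots,r$, depend on disjoint sets of coordinates. Summing over $k_1,\dots,k_r$ gives

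$$\mathbb E\binom{\bar Q}r\le\Big(\sum_{k\ge1}\mathbb P(T>k)\Big)^r=(m-1)^r.$$

Hence $\mathbb E(1+1/m)^{\bar Q}\le\sum_{r\ge0}q^r=m$, and $\mathbb P(\bar Q\ge j-1)\le m\rho^{j-1}$.

The maximal ergodic inequality [11] states that $\mathbb P(\sup_N\frac1N\sum_{n<N}f\circ\theta^n>v)\le\mathbb Ef/v$ for $f\ge0$ and $v>0$. With $f=1_{\{\bar Q\ge j-1\}}$, it gives $\mathbb P(V_j>\rho^{j/2})\le m\rho^{j/2-1}$. The Borel–Cantelli lemma ends the proof. ∎

**Lemma 4.** *Under the assumption of Theorem 3(a), $Z_j=O(j^4)$ almost surely.*

**Proof :** Each $Z_j$ has the law of $Z=\sup_k\|M_k\|/b(k)$, which is a.s. finite. Choose $K$ with $\mathbb P(Z>K)\le\frac12$, and fix an integer $r\ge1$.

Let $p_k=\mathbb P(\|F\|>2Kb(k))$. On $\{Z\le K\}$ we have $\|F^k\|\le2Kb(k)$ for all $k$. So $\prod_k(1-p_k)\ge\frac12$, and $\sum_kp_k\le1$. As $p_k$ is nonincreasing, $\sum_kp_{rk}\le1/r$. By (15), with probability at least $1-1/r$,

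$$\|F^k\|\le2KAr\,b(k)\qquad\text{for all }k.\tag{17}$$

Next let $\tau_0=0$ and $\tau_{l+1}=\inf\{k>\tau_l:\|M_k-M_{\tau_l}\|>Kb(k-\tau_l)\}$. The strong Markov property gives $\mathbb P(\tau_r<\infty)\le2^{-r}$. If $\tau_r=\infty$, each $M_k$ is the sum of at most $r$ blocks of norm at most $Kb(k)$ and of at most $r$ single terms $F^{\tau_l}$ with $\tau_l\le k$. Together with (17), this yields

$$\mathbb P(Z>Kr+2KAr^2)\le\frac1r+2^{-r}.$$

Take $r=j^2$ and apply the Borel–Cantelli lemma. ∎

**Proof of Theorem 3 :** (a) Almost surely, for every $j$, we have $C^j_k/k\to m$ and $\limsup_k\|M^j_k\|/b(k)\le\Lambda$. Fix an outcome with these properties for which Lemmas 3 and 4 also hold.

By (5), $R_{j-1}\le mN_j+o(N)$ for each $j$. By induction, $R_j\le q^jN+o(N)$.

Fix $J$. Every sequence of values of $N$ tending to infinity has a subsequence along which $N_j/N\to x_j$ for all $j\le J$. These limits satisfy the assumption of Lemma 2 with $X=1$. Along the subsequence, monotonicity and regular variation of $b$ give $\limsup\|M^j_{N_j}\|/b(N)\le\Lambda x_j^\gamma$. We apply Lemma 2 with $g(x)=x^\gamma$ to the first $J$ colours, and (15) to the others. By (3),

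$$\limsup_N\frac{\|S_N\|}{b(N)}\le\Lambda\sum_{j\ge0}\Big(\frac{q^j}m\Big)^\gamma+\Lambda(m-1)\Big(\frac{q^{J-1}}m\Big)^\gamma+A\sum_{j>J}Z_jV_j^{\gamma/2}.$$

The last series converges by Lemmas 3 and 4. So the last two terms tend to zero as $J\to\infty$. The first term is the right side of (16).

(b) Let $\phi(k)=(k/m)^\gamma$ at the integers, and take $F=F^{\phi,1}$. Almost surely, for all large integers $x$:

- the points $U_1,\dots,U_x$ are at mutual distances greater than $x^{-4}$;
- $\big|\sum_{i\le x}(1_B(U_i)-|B|)\big|\le2\sqrt{x\log x}$ for every interval $B\subset[0,1]$.

Indeed, each property fails with probability $O(x^{-2})$. For the first, this is a union bound. For the second, it follows from the Dvoretzky–Kiefer–Wolfowitz inequality [7]: the empirical distribution function of $x$ points deviates somewhere by more than $t$ with probability at most a constant times $\exp(-2xt^2)$.

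We bound the contribution to $\Delta(1_{[1,x]})$ of a function $h$ with $K$ intervals. If $K\ge4\log_2x$, each interval contains at most one of the points, and (11) bounds the contribution by $\phi(x)$. If $K<4\log_2x$, the contribution is at most

$$8w_1\sqrt{x\log x}\,\log_2x=o(x^\gamma).$$

Thus $\Delta(1_{[1,x]})\le\phi(x)$ for large $x$. By (10) and Proposition 3, $\|M_n\|=(C_n/m)^\gamma$ for large $n$. Hence $\|M_n\|/n^\gamma\to1$.

Proposition 3 and (8) also give $\|S_N\|\ge\sum_j(H_j/m)^\gamma$. By (14) and Birkhoff's theorem, $\liminf_NH_j/N\ge q^{j-1}$ for every $j$. Fatou's lemma gives

$$\liminf_N\frac{\|S_N\|}{N^\gamma}\ge\sum_{j\ge0}\Big(\frac{q^j}m\Big)^\gamma,$$

and part (a) gives the matching upper bound. ∎

**Remark :**

1/ Take $b(n)=\sqrt{2n\log\log n}$ for large $n$. Part (a) shows that the bounded law of the iterated logarithm passes from Monte Carlo to the shift, for every family, as soon as $T$ is integrable.

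## 4 ILLUSTRATION ON A RANDOM WALK.

We now take the example used in Section 4 of [1]:

$$X_0=0,\qquad X_{n+1}=X_n+U_{n+1}-\tfrac12,\qquad T=\inf\{n\ge1:X_n\notin[-5,1]\}.$$

This stopping time has an exponential tail. Even so, the logarithm in (7) is present, and it appears when one estimates a fixed list of probabilities.

**Theorem 4.** *For this stopping time there is a countable class $\mathcal A\subset\mathcal F_T$ such that the family $(1_A-\mathbb P(A))_{A\in\mathcal A}$ satisfies $e(n)/n\to0$ and*

$$\mathbb E\|S_N\|\ge\frac{\log N}{28}\,\mathbb E\|M_N\|\qquad\text{for infinitely many }N.$$

For a Borel set $D\subset[0,1]$, let $A_D=\{U_i\in D\text{ for some }i\le T\}$. Wald's identity gives $\mathbb P(A_D)\le m|D|$. Let $\mathcal A(c,L,\delta)$ be the class of the events $A_D$ for which $D\subset[0,c)$ is a union of at most $L$ intervals $[x,y)$ with rational endpoints, and $|D|\le\delta$.

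**Lemma 5.** *For the centred indicators of $\mathcal A(c,L,\delta)$:*

*(i) $e(n)\le2mcn$;*

*(ii) $\limsup_{\delta\to0}e(n)\le L$ for fixed $n$, $c$, $L$;*

*(iii) $e(n)=O(\sqrt{n\log n})$ for fixed $c$, $L$, $\delta$.*

**Proof :** (i) All the events are contained in $A_{[0,c)}$, whose probability is at most $mc$.

(ii) Suppose that $U_1,\dots,U_{C_n}$ are at mutual distances greater than $\delta$. Then $D$ contains at most $L$ of them, so at most $L$ of the $n$ samples realize $A_D$. Hence $\|M_n\|\le\max(L,nm\delta)$. Since $\|M_n\|\le n$ in all cases, the claim follows.

(iii) Enclose $D$ between sets $D^-\subset D\subset D^+$, each a union of at most $L$ intervals $[x,y)$ with endpoints in $\{0,1/n,\dots,1\}$, with $|D^+\setminus D^-|\le2L/n$. Then $\mathbb P(A_{D^+}\setminus A_{D^-})\le2mL/n$. So the centred sum for $A_D$ exceeds, in absolute value, the larger of those for $A_{D^\pm}$ by at most $2mL$.

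There are at most $(n+1)^{2L}$ such sets. By Hoeffding's inequality [8], each of their centred sums exceeds $t$ in absolute value with probability at most $2\exp(-2t^2/n)$. The expected maximum is therefore $O(\sqrt{n\log n})$. ∎

**Proof of Theorem 4 :** Let $0<c\le1$ and let $r\geq 1$ be an integer. Put $N=r16^r$ and $L=6^r$, and cut $\{1,\dots,N\}$ into $16^r$ blocks of length $r$. Call the block $\{t+1,\dots,t+r\}$ *good* if

$$|X_l-X_t|\le\tfrac12\quad(t\le l<t+r)\qquad\text{and}\qquad U_{t+r}<c.$$

From any point of $[-\frac12,\frac12]$, one step of the walk stays in this interval with probability at least $\frac12$. So the blocks are good independently, each with probability at least $c2^{-r}$. The expected number of good blocks is at least $c8^r$. For fixed $c$ and large $r$, there are thus at least $L$ good blocks with probability at least $\frac12$.

In a good block, the differences $X_l-X_n$ with $t\le n<l<t+r$ all lie in $[-1,1]$. Therefore the $r$ windows $W_t,\dots,W_{t+r-1}$ all contain $t+r$.

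If there are $L$ good blocks, cover their last random numbers by a set $D$ made of $L$ arbitrarily short intervals. Then $\sum_{n<N}1_{A_D}\circ\theta^n\ge rL$, while $N\mathbb P(A_D)$ is arbitrarily small. Hence, for large $r$ and every $\delta>0$, any class containing $\mathcal A(c,L,\delta)$ satisfies

$$\mathbb E\|S_N\|\ge\tfrac12\,rL.\tag{18}$$

We now define classes $\mathcal A_s=\mathcal A(c_s,L_s,\delta_s)$ inductively, with $N_s=r_s16^{r_s}$ and $L_s=6^{r_s}$. Write $e_s$ for the function $e$ of $\mathcal A_s$, and start from $c_1=1$. Given $c_s$ and the earlier classes, proceed as follows.

- Choose $r_s\ge s$ so large that (18) holds and $\sum_{l<s}e_l(N_s)\le L_s$. This is possible by Lemma 5(iii), since $\sqrt{N\log N}=O(r4^r)=o(6^r)$.
- Choose $\delta_s$ such that $e_s(N_s)\le2L_s$, by Lemma 5(ii).
- Put $c_{s+1}=c_s/(4mN_s)$.

By Lemma 5(i), $\sum_{l>s}e_l(N_s)\le4mN_sc_{s+1}\le1$. For $\mathcal A=\bigcup_s\mathcal A_s$ we obtain

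$$e(N_s)\le4L_s,\qquad\mathbb E\|S_{N_s}\|\ge\tfrac12\,r_sL_s\ge\frac{r_s}8\,e(N_s).$$

Since $\log N_s\le r_s\log32<3.5\,r_s$, the stated inequality follows. Finally, $e$ is subadditive and $e(N_s)/N_s\to0$, so $e(n)/n\to0$. ∎

**Remarks :**

1/ By (1) and (7), no family and no integrable stopping time can give a loss of larger order.

2/ The loss remains at equal consumption of random numbers. The shift with $N$ terms uses at least $N$ of them. Monte Carlo with $n=\lfloor N/m\rfloor$ terms uses at most $N$ on average, and its mean error is at most $e(N)/n$. Along the sequence $(N_s)$, the mean error of the shift is therefore at least $(1-o(1))\log N/(28m)$ times as large.

## 5 CONCLUSION.

For any almost surely finite stopping time, the worst mean error of the shift relative to Monte Carlo is governed by how often the random numbers are read again. If the stopping time is integrable, Monte Carlo error bounds of order $N^{\gamma-1}$, $0<\gamma<1$, are preserved for every family, both in mean and almost surely. However, the saving of random numbers observed in [1] cannot be turned into a guarantee of better accuracy for all families, even for the random walk studied there.

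Our lower bounds use large families, and they do not exclude a gain for a particular functional. The constant in (1) is exact, and so is the one in (16) for $\frac12<\gamma<1$. We have not determined the best values of the constants 12 and 2 in Theorems 1 and 2.
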